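# Exact convergence rates in inverse optimal control for averaged cost per stage linear quadratic regulators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse Optimal Control (IOC) explains the behaviour of an expert by a cost function. For the averaged cost per stage linear quadratic regulator, Zhang and Ringh built a convex estimator from $M$ noisy state trajectories, proved that its control gain is consistent, and conjectured the rate $M^{-1/2}$. We determine the exact rate for every system and cost, under mild conditions on the noise, and find that the conjecture is false in general. If the invariant zeros on the unit circle have largest Jordan block of size $k\ge1$, the error has exact order $M^{-k/(4k-1)}$. Without such zeros the order is $M^{-1/2}$, except for some multi-input systems in which it is $M^{-1/3}$ with positive probability. We then show that one extra linear term in the objective restores the optimal rate on every instance, with a finite-sample bound and a limit law. A frictionless crank with a cost on position already exhibits the rate $M^{-1/3}$.

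## 1. Introduction

A cost function is a compact description of purposeful behaviour. Recovering it from demonstrations is the subject of IOC, which goes back to Kalman (1964). Demonstrations are noisy and often expensive. It therefore matters both whether an IOC estimate converges and how many demonstrations a given accuracy requires.

For finite-horizon linear quadratic problems, consistent estimators are given by Zhang, Umenberger and Hu (2019) and Zhang and Ringh (2023, 2024b). The work closest to ours is Zhang and Ringh (2024a), on the averaged cost per stage regulator. They show that the cost is generally not identifiable, but that a semidefinite program still estimates the gain consistently (their Theorem 3.5). On the basis of simulations they conjecture the rate $\mathcal O(M^{-1/2})$.

Wang, Ringh and Zhang (2026) have since proved consistency for discounted nonlinear problems. Parametric rates are known in other settings. Li, Yu, Fang and Chen (2024) obtain one for identifiable finite-horizon tracking with measured inputs, and Schlaginhaufen and Kamgarpour (2026) obtain one for inverse reinforcement learning. The closed loop can also be estimated at the parametric rate by errors-in-variables regression, but the resulting gain need not be optimal for any cost. We are not aware of a rate for the estimator of Zhang and Ringh (2024a).

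The standard theory of M-estimators does not apply to it directly, since the limiting program may have many solutions and lack strict complementarity. Fractional sensitivity is familiar for linear matrix inequalities (Sturm, 2000) and Riccati equations (Lancaster and Rodman, 1995). An exact statistical rate needs more than a worst-case bound of this kind: it needs the exact exponent for almost every direction of the noise.

This work makes three contributions.

1. We compute this exponent from the invariant zeros (Proposition 2.8). An explicit identifiability test is a by-product (Corollary 2.5).
2. We replace consistency by matching upper and lower bounds on the gain error (Theorem 3.4). The conjecture holds when $\bar Q\succ0$ and fails in general, with exponents arbitrarily close to $1/4$.
3. We correct the estimator so that it always attains the rate $M^{-1/2}$, with the same data and constraints (Theorem 3.5).

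Section 2 formulates the problem and studies the set of equivalent costs. Section 3 presents the estimators and the main results. Section 4 gives examples, and Section 5 concludes.

**Notations.** $\mathbb S^n$ and $\mathbb S^n_+$ are the symmetric and the positive semidefinite matrices. We write $\langle X,Y\rangle=\operatorname{tr}(X^TY)$, $\|\cdot\|$ for the associated norm, $\|\cdot\|_2$ for the spectral norm, and $|x|_Q=\|Q^{1/2}x\|$. Subspaces are complexified when needed. Positive constants $c,C$ may change from line to line. They may depend on the problem data, but not on $M$, $\epsilon$, $h$, or the vector or matrix being bounded.

## 2. Problem formulation and sensitivity discussions

The expert controls the system
$$\mathbf x_{t+1}=A\mathbf x_t+B\mathbf u_t+\mathbf w_t,\qquad \mathbf x_t\in\mathbb R^n,\quad \mathbf u_t\in\mathbb R^m,$$
and minimizes the long-run average of $\mathbb E[\mathbf x_t^T\bar Q\mathbf x_t+\|\mathbf u_t\|^2]$, where $\bar Q\in\mathbb S_+^n$. We observe $M$ independent copies of $\mathbf y_t=\mathbf x_t+\mathbf v_t$, $t=1,\dots,N$, with $N\ge2$ fixed.

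**Assumption 2.1 (System).** $(A,B)$ is known and controllable, $A$ is invertible, $B$ has full column rank, and $(A,\bar Q^{1/2})$ is observable.

**Assumption 2.2 (Noise and excitation).** The vectors $\mathbf x_1,\mathbf w_t,\mathbf v_t$ are mutually independent with finite fourth moments, and $\operatorname{cov}(\mathbf x_1)\succ0$. Each noise sequence is identically distributed and centred, with known covariance $\Sigma_w$ or $\Sigma_v$. At least one of $\mathbf w_1,\mathbf v_1$ has a Lebesgue density.

The fourth moments and the density are additional to the assumptions of Zhang and Ringh (2024a). They give a nondegenerate central limit theorem.

For $P\succeq0$, put
$$R_P=I+B^TPB,\qquad K(P)=-R_P^{-1}B^TPA,$$
$$D(Q,P)=Q-P+A^TPA-A^TPBR_P^{-1}B^TPA .$$
The expert's gain is $\bar K=K(\bar P)$, where $\bar P\succeq 0$ is the stabilizing solution of $D(\bar Q,\bar P)=0$. Let $F=A+B\bar K$ and $\mathcal L(X)=X-F^TXF$. Since $F$ is Schur stable, $\mathcal L$ is invertible on $\mathbb S^n$ and $\mathcal L^{-1}$ preserves $\mathbb S^n_+$. Moreover,
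$$\bar K=-B^T\bar PF,\qquad \mathcal L(\bar P)=\bar Q+\bar K^T\bar K. \tag{1}$$
The first identity gives $(I+BB^T\bar P)F=A$, so $F$ is invertible.

Let $\mathcal B=\operatorname{im}B$, $\Pi=I-BB^\dagger$ and $\mathcal X=\{X\in\mathbb S^n: XB=0\}$. For $X\in\mathcal X$, either factor $F$ in $\mathcal L(X)$ may be replaced by any matrix $A+BL$. For $Q\succeq0$ and $\epsilon\ge0$, define
$$\mathcal X_\epsilon(Q)=\{X\in\mathcal X:\ Q+\epsilon I+\mathcal L(X)\succeq0\},\qquad [Q]=Q+\mathcal L(\mathcal X_0(Q)).$$
The sets $[Q]$ are equivalence classes. By Proposition 2.6 of Zhang and Ringh (2024a), $[\bar Q]$ consists of the costs with gain $\bar K$. Their further condition $\bar P+X\succeq0$ follows from (1).

We use the following facts from geometric control theory (Trentelman, Stoorvogel and Hautus, 2001, Chs. 4, 7 and 8). Given $Q\succeq0$, the subspaces
$$\mathcal V^0=\mathbb R^n,\qquad \mathcal V^{i+1}=\{x\in\ker Q:\ Ax\in\mathcal V^i+\mathcal B\}$$
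decrease to the largest subspace $\mathcal V\subseteq\ker Q$ with $A\mathcal V\subseteq\mathcal V+\mathcal B$. There is an $L$ such that $A_L=A+BL$ leaves $\mathcal V$ invariant. Let $\mathcal R$ be the smallest $A_L$-invariant subspace containing $\mathcal V\cap\mathcal B$.

Neither $\mathcal R$ nor the map induced on $\mathcal V/\mathcal R$ depends on $L$. The eigenvalues of that map are the *invariant zeros*. The spectrum of $A_L|_{\mathcal R}$ can be assigned freely. Finally, $\mathcal R=\{0\}$ exactly when $Q^{1/2}(zI-A)^{-1}B$ is left invertible.

Fix $L$ so that $A_L|_{\mathcal R}$ is Schur stable and has no invariant zero as an eigenvalue. Then there is an $A_L$-invariant decomposition
$$\mathcal V=\mathcal R\oplus\mathcal W\oplus\mathcal W',$$
where $\mathcal W$ carries the zeros on the unit circle and $\mathcal W'$ the others. **Let $k$ be the size of the largest Jordan block of $A_L|_{\mathcal W}$**, with $k=0$ if $\mathcal W=\{0\}$. Since $\mathcal W\cap\mathcal B=\{0\}$, we have $k\le n-m$. Put
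$$\mathcal K=\mathcal R\oplus\mathcal W,\qquad \mathcal N=\{X\in\mathcal X:\ X\mathcal K=0\},\qquad d(X)=\operatorname{dist}(X,\mathcal N).$$

**Lemma 2.3 (Common kernel).** *Let $Q\succeq0$, $X\in\mathcal X_\epsilon(Q)$ and $Q'=Q+\epsilon I+\mathcal L(X)$.*

*(a) $\|X\|\le C(1+\epsilon)$.*

*(b) For $0<\epsilon\le1$, we have $|x|_{Q'}\le C\epsilon^{1/2}\|x\|$ on $\mathcal R$. If $k\ge1$, also $|x|_{Q'}\le C\epsilon^{1/(2k)}\|x\|$ on $\mathcal W$.*

*(c) There is $X^\circ\in\mathcal N$ such that $Q^\circ=Q+\mathcal L(X^\circ)\succeq0$ and $\ker Q^\circ=\mathcal K$.*

*(d) All members of $[Q]$ have the same $\mathcal K$, $\mathcal R$ and $k$.*

*Proof.* (a) The Gramian $G_c=\sum_{t\ge0}F^tBB^T(F^T)^t$ is positive definite, and
$$\langle G_c,\mathcal L(Y)\rangle=\operatorname{tr}(B^TYB)\qquad (Y\in\mathbb S^n). \tag{2}$$
Hence $\langle G_c,Q'\rangle=\langle G_c,Q+\epsilon I\rangle$. As $Q'\succeq0$, this bounds $Q'$, and therefore $X$.

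(b) For $b\in\mathcal V\cap\mathcal B$, the sum $\sum_t(A_L^tb)^T\mathcal L(X)A_L^tb$ telescopes to $b^TXb=0$. Thus
$$\textstyle\sum_{t\ge0}|A_L^tb|_{Q'}^2=\epsilon\sum_{t\ge0}\|A_L^tb\|^2 .$$
The vectors $A_L^tb$ span $\mathcal R$, which proves the first bound.

Now take a Jordan chain in $\mathcal W$, say $(A_L-\lambda I)v_i=v_{i-1}$ for $0\le i<j$, with $v_{-1}=0$ and $j\le k$. The polynomial $p(z)=\sum_{i<j}(z-\lambda)^iv_i$ satisfies
$$Qp(z)=0,\qquad (zI-A_L)p(z)=(z-\lambda)^jv_{j-1}.$$
By controllability, $[zI-A_L\ \ B]$ has full row rank for all $z$. So there is a continuous function $g$ on the unit circle with $(zI-A_L)g(z)-v_{j-1}\in\mathcal B$.

The vector $v=p(z)-(z-\lambda)^jg(z)$ then satisfies $Av-zv\in\mathcal B$. Hence $v^*\mathcal L(X)v=0$ and $|v|_{Q'}^2=|v|_Q^2+\epsilon\|v\|^2$. Since $Q'$ is bounded,
$$|p(z)|_{Q'}\le C\big(|z-\lambda|^j+\epsilon^{1/2}\big),\qquad |z|=1 .$$
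Let $h=\epsilon^{1/(2j)}$ and evaluate at $z_l=\lambda e^{\mathrm i lh/j}$, $0\le l<j$. The nodes $(z_l-\lambda)/h$ are bounded and separated, uniformly in $h\le1$. Inverting their Vandermonde matrix gives $h^i|v_i|_{Q'}\le Ch^j$. Therefore $|v_i|_{Q'}\le Ch\le C\epsilon^{1/(2k)}$. Such chains span $\mathcal W$.

(c) We use the factorization argument of Rantzer (1996). Every matrix in $Q+\mathcal L(\mathcal N)$ vanishes on $\mathcal K$. Suppose that none is positive definite on $\mathcal K^\perp$. By separation, there is $\Omega\ne0$ with independent columns in $\mathcal K^\perp$ such that
$$\langle\Omega\Omega^T,Q\rangle\le0,\qquad \langle\Omega\Omega^T,\mathcal L(Y)\rangle=0\quad(Y\in\mathcal N).$$
The first relation gives $Q\Omega=0$. Let $\Pi_0$ be the orthogonal projector onto $(\mathcal K+\mathcal B)^\perp$. The second relation says that $\Pi_0A\Omega\Omega^TA^T\Pi_0=\Pi_0\Omega\Omega^T\Pi_0$. Hence $\Pi_0A\Omega=\Pi_0\Omega O$ for an orthogonal matrix $O$.

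Applying $\Omega$ to an eigenvector of $O$ yields $v\notin\mathcal K$ and $|\lambda|=1$ with $Qv=0$ and $(A-\lambda I)v\in\mathcal K+\mathcal B$. Maximality of $\mathcal V$ gives $v\in\mathcal V$. Then $(A_L-\lambda I)v\in\mathcal V\cap(\mathcal K+\mathcal B)=\mathcal K$. So $\lambda$ is an eigenvalue of $A_L|_{\mathcal W'}$, a contradiction.

(d) By (b) with $\epsilon\to0$ and by (c), $\mathcal K$ is the intersection of the kernels of all members of $[Q]$. It thus depends only on the class, as does $\mathcal V\cap\mathcal B=\mathcal K\cap\mathcal B$. If $A_L$ and $A_{L'}$ both preserve $\mathcal K$, their difference maps $\mathcal K$ into $\mathcal K\cap\mathcal B$. They therefore generate the same $\mathcal R$ and induce the same map on $\mathcal K/\mathcal R$. ∎

**Lemma 2.4 (Error bound).** *A matrix $X\in\mathcal X$ lies in $\mathcal N$ if and only if $\mathcal L(X)\mathcal K=0$. In particular, $\mathcal X_0(Q)\subseteq\mathcal N$. For $0<\epsilon\le1$ and $X\in\mathcal X_\epsilon(Q)$,*
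$$\operatorname{dist}(X,\mathcal X_0(Q))\le C(\epsilon+d(X))\le C\epsilon^{1/(2\max(k,1))}. \tag{3}$$

*Proof.* Since $A_L\mathcal K\subseteq\mathcal K$, every $X\in\mathcal N$ has $\mathcal L(X)\mathcal K=0$. Conversely, if $\mathcal L(X)\mathcal K=0$ and $v\in\mathcal K$, then $Xv=(F^T)^tXA_L^tv$ for all $t$. This tends to zero, because $F^t$ decays exponentially and $A_L^tv$ grows at most polynomially. All members of $[Q]$ vanish on $\mathcal K$, so $\mathcal X_0(Q)\subseteq\mathcal N$.

By finite dimensionality, $d(X)\le C\|\mathcal L(X)|_{\mathcal K}\|$. On $\mathcal K$ we have $\mathcal L(X)=Q'-\epsilon I$. Lemma 2.3(a,b) now gives the second inequality in (3).

For the first, let $X'$ be the projection of $X$ onto $\mathcal N$. The matrix $Q+\mathcal L(X')$ vanishes on $\mathcal K$ and is bounded below by $-C(\epsilon+d(X))I$. It is thus bounded below by $-sQ^\circ$, with $s=C(\epsilon+d(X))$. Consequently $(X'+sX^\circ)/(1+s)\in\mathcal X_0(Q)$, and this point is within $Cs$ of $X$. ∎

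**Corollary 2.5.** *The cost $\bar Q$ is identifiable if and only if $\mathcal K+\mathcal B=\mathbb R^n$.*

*Proof.* The set $\mathcal X_0(\bar Q)$ lies in $\mathcal N$ and contains a neighbourhood of $X^\circ$ in $\mathcal N$. It is thus a single point exactly when $\mathcal N=\{0\}$. ∎

To decide when (3) is attained, we need a form of the decomposition of Morse (1973). We include a short proof.

**Lemma 2.6 (Extension).** *Over $\mathbb R$ or $\mathbb C$, let $\rho$ be a projection of $\mathcal V$ onto a subspace $\mathcal U$. Assume that $\rho$ commutes with $A_L$ and that $\rho(\mathcal V\cap\mathcal B)\subseteq\mathcal B$. Then $\rho$ extends to a linear map $\ker Q\to\mathcal U$, and there is a matrix $\sigma$ with range in $\Pi\mathcal U$, such that*
$$\sigma B=0,\qquad \sigma x=\Pi\rho x,\qquad \sigma Ax=\Pi A\rho x\qquad(x\in\ker Q). \tag{4}$$

*Proof.* By downward induction on $i$, we define $\rho$ on $\mathcal V^{i+1}$ and $\sigma$ on $\mathcal V^i+\mathcal B$ so that (4) holds on $\mathcal V^{i+1}$. For large $i$, set $\sigma(x+b)=\Pi\rho x$ for $x\in\mathcal V$ and $b\in\mathcal B$. The hypotheses show that this is well defined and satisfies (4).

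To pass from $i\ge1$ to $i-1$, first extend $\rho$ to $\mathcal V^i$ so that $\Pi\rho x=\sigma x$. This is possible because $\sigma$ takes values in $\Pi\mathcal U$. Next set $\sigma Ax=\Pi A\rho x\in\Pi\mathcal U$ for $x\in\mathcal V^i$. This agrees with the earlier definition, since $x\in\mathcal V^i$ and $Ax\in\mathcal V^i+\mathcal B$ imply $x\in\mathcal V^{i+1}$. Extend $\sigma$ linearly to $\mathcal V^{i-1}+\mathcal B$, with values in $\Pi\mathcal U$. The case $i=0$ is the claim. ∎

When $k=0$, call $Q$ **flexible** if some $X\in\mathcal X\setminus\mathcal N$ satisfies $x^T\mathcal L(X)x=0$ for all $x\in\ker Q$. Otherwise call $Q$ **rigid**. This is a rank condition on a linear system. If $k=0$ and $\mathcal R\subseteq\mathcal B$, then $\mathcal N=\mathcal X$ and $Q$ is rigid.

**Lemma 2.7.** *(a) Let $\nu=2k$ if $k\ge1$, and let $\nu=2$ if $k=0$ and $Q$ is flexible. In both cases there are $X_1\in\mathcal X\setminus\mathcal N$ and matrices*
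$$X(h)=hX_1+\mathcal O(h^2)\in\mathcal X_{Ch^\nu}(Q)$$
*for all small $h$ of either sign.*

*(b) If $k=0$ and $Q$ is rigid, then for $X\in\mathcal X$,*
$$d(X)\le C\max\{|r^T\mathcal L(X)x|:\ r\in\mathcal R,\ x\in\ker Q,\ \|r\|,\|x\|\le1\}.$$

*Proof.* (a) In the flexible case, take $X_1$ from the definition and $X(h)=hX_1$. Then $|x^T\mathcal L(X_1)x|\le C|x|_Q\|x\|$, so $Q+h\mathcal L(X_1)\succeq-Ch^2I$.

Let $k\ge1$. Choose a Jordan block of size $k$ in $\mathcal W$, with basis matrix $V$ scaled so that $A_LV=\lambda V(I+E)$. Here $E$ is the $k\times k$ upper shift. Apply Lemma 2.6 to the projection onto this block along $\mathcal R$, $\mathcal W'$ and the other blocks. Since $\Pi V$ is injective, we can write $\sigma=\Pi V\Theta$, and (4) gives
$$\Theta B=0,\qquad\Theta V=I,\qquad \Theta Ax=\lambda(I+E)\Theta x\quad(x\in\ker Q).$$

We now use the scaling familiar from low-gain feedback (Lin, 1999). The pair $(E,e_1^T)$ is observable, so there are a real vector $l$ and $Y\succ0$ with $(E-le_1^T)^TY+Y(E-le_1^T)=-3I$. It follows that
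$$-(E^TY+YE)\succeq2I-\|Yl\|^2e_1e_1^T. \tag{5}$$
Let $T_h=\operatorname{diag}(h^{k-1},\dots,h,1)$, so that $T_hE=hET_h$. For a constant $\beta>0$ to be chosen, define
$$X(h)=\beta h\operatorname{Re}(\Theta^*T_hYT_h\Theta)\in\mathcal X .$$
For real $x$, put $\zeta=T_h\Theta x$. Then $T_h\Theta Ax=\lambda(I+hE)\zeta+\mathcal O(|x|_Q)$, and therefore
$$\beta^{-1}x^T\mathcal L(X(h))x=-h^2\zeta^*(E^TY+YE)\zeta+\mathcal O\big(|h|^3\|\zeta\|^2+|h|\|\zeta\||x|_Q+|x|_Q^2\big).$$
For small $|h|$, the remainder is at most $h^2\|\zeta\|^2+C_1|x|_Q^2$ in absolute value. Take $\beta=1/C_1$. By (5),
$$x^T\big(Q+\mathcal L(X(h))\big)x\ge-Ch^2|\zeta_1|^2\ge-Ch^{2k}\|x\|^2 .$$
Finally, $X(h)=hX_1+\mathcal O(h^2)$ with $x^TX_1x=\beta Y_{kk}|e_k^T\Theta x|^2$. Since $\Theta V=I$, this form is nonzero at the real or the imaginary part of $Ve_k$. Both lie in $\mathcal K$, so $X_1\notin\mathcal N$.

(b) By finite dimensionality, it suffices to show that $X\in\mathcal N$ when the maximum is zero. In that case $r^TXr'=(A_L^tr)^TXA_L^tr'\to0$ for $r,r'\in\mathcal R$. Apply Lemma 2.6 to the projection onto $\mathcal R$ along $\mathcal W\oplus\mathcal W'$, and set $X'=X\sigma+\sigma^TX\in\mathcal X$. By (4) and $X\Pi=X$,
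$$x^T\mathcal L(X')x=2x^T\mathcal L(X)\rho x=0\qquad(x\in\ker Q).$$
Rigidity gives $X'\in\mathcal N$. For $r\in\mathcal R$ we have $\sigma^TXr=0$, because $\sigma$ has range in $\Pi\mathcal R$. Thus $Xr=X'r=0$, and $X\in\mathcal N$. ∎

From now on $k$, $\mathcal R$, $\mathcal K$ and $\mathcal N$ refer to the class $[\bar Q]$. For $Z\in\mathbb S^n$, define
$$\mu(Z)=\min_{X\in\mathcal X_0(\bar Q)}\langle Z,X\rangle,\qquad \omega_Z(\epsilon)=\mu(Z)-\min_{X\in\mathcal X_\epsilon(\bar Q)}\langle Z,X\rangle .$$
The function $\omega_Z$ is concave and nondecreasing, with $\omega_Z(0)=0$.

When $k=0$, let $\mathcal F$ be the set of $Z$ for which some minimizer $X$ in $\mu(Z)$ makes $\bar Q+\mathcal L(X)$ flexible. This set is invariant under positive scaling. Put
$$\nu(Z)=\begin{cases}2k,&k\ge1,\\ 2,&k=0,\ Z\in\mathcal F,\\ 1,&k=0,\ Z\notin\mathcal F.\end{cases}$$
By the Tarski–Seidenberg theorem, $\mathcal F$ and the sets defined below by inequalities on $\mu$ and $\omega_Z$ are semialgebraic. In particular, they are measurable and their boundaries are Lebesgue null.

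**Proposition 2.8 (Exact sensitivity).** *For almost every $Z$ there is $a\ge1$ such that, with $\nu=\nu(Z)$ and for all $\epsilon\in(0,1]$,*
$$\omega_Z(\epsilon)\le a\,\epsilon^{1/\nu},\qquad\text{and}\qquad \omega_Z(\epsilon)\ge a^{-1}\epsilon^{1/\nu}\ \text{ if }\nu\ge2. \tag{6}$$

*Proof.* If $X_Z$ attains $\mu(Z)$ and $Q=\bar Q+\mathcal L(X_Z)$, then $\omega_Z(\epsilon)=-\min_{X\in\mathcal X_\epsilon(Q)}\langle Z,X\rangle$. Constants in this proof may depend on $Z$.

*Case $\nu\ge2$.* The upper bound follows from (3). Write $Z=Z'+Z''$ with $Z'\in\mathcal N$ and $Z''\in\mathcal N^\perp$. Since $\mathcal X_0(\bar Q)\subseteq\mathcal N$, the minimizers and $\nu$ depend only on $Z'$. Fix $Z'$ and a minimizer, chosen so that $Q$ is flexible if $k=0$.

Take $X(h)$ from Lemma 2.7(a). As $X_1\notin\mathcal N$, we have $\langle Z,X_1\rangle\ne0$ for almost every $Z''$. Choosing the sign of $h$ then gives $\omega_Z(Ch^\nu)\ge c|h|$ for small $|h|$. Monotonicity extends the lower bound to $(0,1]$, and Fubini's theorem concludes this case.

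*Case $\nu=1$.* For a proper convex function $f$ and almost every $v$, any minimizer $x$ of $f-\langle v,\cdot\rangle$ has $v$ in the relative interior of $\partial f(x)$ (Drusvyatskiy and Lewis, 2011). Apply this to the indicator function of $\mathcal X_0(\bar Q)$. We may thus assume that $Z$ is in the relative interior of the cone of functionals that are nonnegative on $\mathcal X_0(Q)$.

Let $\Pi_Q$ be the orthogonal projector onto $\ker Q$. The functional $\ell(X)=\langle\Pi_Q,\mathcal L(X)\rangle$ belongs to that cone. Hence $\langle Z,X\rangle\ge c\,\ell(X)$ on $\mathcal X_0(Q)$.

Now let $X\in\mathcal X_\epsilon(Q)$, $Q'=Q+\epsilon I+\mathcal L(X)$, and $\tau=\langle\Pi_Q,Q'\rangle\ge0$. Then $\tau=\ell(X)+\mathcal O(\epsilon)$. For $r\in\mathcal R$ and $x\in\ker Q$ of norm at most one, Lemma 2.3(b) gives
$$|r^T\mathcal L(X)x|\le\epsilon+|r|_{Q'}|x|_{Q'}\le\epsilon+C\sqrt{\epsilon\tau}.$$
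By Lemma 2.7(b) and (3), $X$ is within $C(\epsilon+\sqrt{\epsilon\tau})$ of $\mathcal X_0(Q)$. Therefore
$$\langle Z,X\rangle\ge c\tau-C(\epsilon+\sqrt{\epsilon\tau})\ge-C\epsilon .\qquad∎$$

The rest of the paper uses this proposition to solve the following problem.

**Problem 2.9.** Under Assumptions 2.1 and 2.2, find the exact order of the gain error of the estimator of Zhang and Ringh (2024a). Where it is slower than $M^{-1/2}$, restore that rate while keeping the program convex.

## 3. IOC algorithms

### 3.1. Construction and empirical approximation

Let $\Gamma_t=M^{-1}\sum_{i=1}^M\mathbf y_t^i(\mathbf y_t^{i})^T-\Sigma_v$, and put
$$S_M=\sum_{t=1}^{N-1}\Gamma_t,\qquad S_M^+=\sum_{t=1}^{N-1}(\Gamma_{t+1}-\Sigma_w).$$
The estimator of Zhang and Ringh (2024a) minimizes
$$\Psi_M(Q,P)=\langle Q,S_M\rangle+\langle P,S_M^+-S_M\rangle \tag{7}$$
over the compact convex set
$$\mathscr D(\varphi)=\{(Q,P):\ Q\succeq0,\ P\succeq0,\ D(Q,P)\succeq0,\ \|Q\|,\|P\|\le\varphi\}.$$
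Its gain estimate is $\hat K_M=K(P)$ at a minimizer.

Our *corrected estimator* minimizes, over the same set,
$$\tilde\Psi_M(Q,P)=\Psi_M(Q,P)-\big\langle P,\ \Pi(S_M^+-AS_MA^T)\Pi\big\rangle. \tag{8}$$
We denote its gain by $\tilde K_M$. The subtracted term has mean zero whatever the expert's gain, so it is pure sampling error. Moment identities implied by the dynamics are also used, in a different way, by Wang et al. (2026).

As in the original analysis, $\varphi$ is fixed and large enough. Precisely, we require it to exceed $\|\bar P+X\|$ and $\|\bar Q+\mathcal L(X)\|$ on the compact set $\mathcal X_0(\bar Q)$.

For the analysis, let $Z_M=S_M^+-FS_MF^T$. For a pair $(Q,P)$, write
$$U=P-\bar P,\qquad \Delta=K(P)-\bar K,\qquad W=Q-\bar Q-\mathcal L(U).$$

**Lemma 3.1.** *(a) Every $(Q,P)\in\mathscr D(\varphi)$ satisfies*
$$R_P\Delta=-B^TUF,\qquad W=D(Q,P)+\Delta^TR_P\Delta\succeq\Delta^T\Delta, \tag{9}$$
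$$J_M:=\Psi_M(Q,P)-\Psi_M(\bar Q,\bar P)=\langle W,S_M\rangle+\langle U,Z_M\rangle. \tag{10}$$

*(b) Suppose that $U\in\mathbb S^n$ satisfies $\bar Q+\mathcal L(U)\succeq0$ and is close enough to $\mathcal X_0(\bar Q)$. Then the test pair*
$$P=\bar P+U,\qquad Q=\bar Q+\mathcal L(U)+\Delta^TR_P\Delta$$
*lies in $\mathscr D(\varphi)$ and has $\operatorname{tr}W\le C\|B^TU\|^2$.*

*Proof.* By (1), $R_P\Delta=-B^TPF-\bar K=-B^TUF$ and $W=Q-P+F^TPF+\bar K^T\bar K$. Completing the square in $\bar K$ gives (9). The two equalities in (9) need only $P\succeq0$. Substituting $S_M^+=Z_M+FS_MF^T$ in (7) gives (10).

In (b), $\mathcal L(P)=\bar Q+\mathcal L(U)+\bar K^T\bar K\succeq0$, so $P\succeq0$ and hence $Q\succeq0$. By (9), $D(Q,P)=0$ and $\operatorname{tr}W\le\|B^TUF\|^2$. The norm constraints hold by continuity and the choice of $\varphi$. ∎

### 3.2. Statistical analysis

Let $S=\sum_{t=1}^{N-1}\mathbb E[\mathbf x_t\mathbf x_t^T]\succ0$.

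**Lemma 3.2 (Central limit theorem).** *We have $\mathbb E\|S_M-S\|^2+\mathbb E\|Z_M\|^2\le C/M$. Moreover, $\sqrt MZ_M$ converges in distribution to a centred Gaussian matrix $\mathbf Z$ with a positive density on $\mathbb S^n$.*

*Proof.* Since $\mathbb E[\mathbf x_{t+1}\mathbf x_{t+1}^T]=F\,\mathbb E[\mathbf x_t\mathbf x_t^T]F^T+\Sigma_w$, both $S_M-S$ and $Z_M$ are averages of i.i.d. centred square-integrable matrices.

For nondegeneracy, fix $0\ne Y\in\mathbb S^n$. One of $\mathbf w_{N-1},\mathbf v_N$ has a density; condition on $\mathbf x_1$ and all the other noise variables. Then $\langle Y,Z_1\rangle$ equals $\mathbf y_N^TY\mathbf y_N$ plus a constant, and $\mathbf y_N$ has a density. So $\langle Y,Z_1\rangle$ is not almost surely constant. ∎

Let $\bar T=\mathcal L^{-1}(\bar Q)$ and $\chi(Z)=\langle Z,\bar T\rangle+\mu(Z)$. For $a\ge1$, define
$$\mathcal Z_a=\{Z\in\mathbb S^n:\ \|Z\|\le a,\ |\chi(Z)|\ge1/a,\ \text{and (6) holds}\}.$$
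Along the direction $BB^T$, the function $\mu$ is constant. By (2), $\langle Z,\bar T\rangle$ has slope $\langle G_c,\bar Q\rangle$ in that direction, which is positive because observability forces $\bar Q\neq0$. Thus $\chi\ne0$ almost everywhere. By Proposition 2.8, the sets $\mathcal Z_a$ increase to a set of full measure.

**Lemma 3.3.** *For each $a$ there are $c,C,M_0$ with the following property. Suppose that $M\ge M_0$, $S/2\preceq S_M\preceq2S$, and $Z=\sqrt MZ_M\in\mathcal Z_a$. Then every minimizer of (7) satisfies*
$$cr\le\|\Delta\|\le Cr,\qquad r=M^{-\nu/(4\nu-2)},\quad \nu=\nu(Z).$$

*Proof.* Let $\eta=M^{-1/2}$, so that $\eta r^{1/\nu}=r^2$. At a minimizer, put
$$\delta=\|\Delta\|,\qquad w=\operatorname{tr}W,\qquad g=\eta\mu(Z)-J_M .$$
We bound $g$ from both sides.

*Upper bound on $g$.* By (9), compactness and the invertibility of $F$, we have $\delta^2\le w\le C$ and $\|B^TU\|\le C\delta$. So $X=\Pi U\Pi\in\mathcal X$ satisfies $\|U-X\|\le C\delta$, and
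$$\bar Q+\mathcal L(X)=Q-W-\mathcal L(U-X)\succeq-C(\delta+w)I .$$
Hence $\langle Z,U\rangle\ge\mu(Z)-\omega_Z(C(\delta+w))-C\delta$. Concavity extends the upper bound in (6) to bounded intervals. With (10), this gives
$$g\le C\eta(\delta+w)^{1/\nu}-cw. \tag{11}$$

*Lower bound on $g$.* Suppose first that $\nu\ge2$. Let $\epsilon=sr$ with $s>0$ fixed, and let $X$ minimize $\langle Z,\cdot\rangle$ on $\mathcal X_\epsilon(\bar Q)$. By (3), the test pair for $X+\epsilon\mathcal L^{-1}(I)$ is feasible for large $M$. Comparison with it gives
$$g\ge\eta\,\omega_Z(\epsilon)-C\epsilon^2-C\eta\epsilon\ge r^2\big(a^{-1}s^{1/\nu}-Cs^2-Cs\eta/r\big).$$
Since $\eta/r\to0$, a small $s$ yields $g\ge cr^2$.

If $\nu=1$, let $X_Z$ attain $\mu(Z)$ and use the test pair for $U_s=s\bar T+(1+s)X_Z$. It is feasible for small $|s|$, because $\bar Q+\mathcal L(U_s)=(1+s)(\bar Q+\mathcal L(X_Z))$. It gives $g\ge-\eta s\chi(Z)-Cs^2$. Taking $s=-c\eta\operatorname{sign}\chi(Z)$ with $c$ small yields $g\ge cr^2$ again.

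*Conclusion.* Since $g\ge0$ and $\delta+w\le C\sqrt w$, inequality (11) gives $w\le C\eta w^{1/(2\nu)}$. Thus $w\le Cr^2$ and $\delta\le Cr$. Since $g\ge cr^2$, it also gives $\delta+w\ge cr$. Therefore $\delta\ge cr-Cr^2$, which proves the claim for large $M$. ∎

We can now state the main result.

**Theorem 3.4 (Exact convergence rate).** *Let Assumptions 2.1 and 2.2 hold. For every $\alpha>0$ there are $c,C>0$ such that, for all large $M$, with probability at least $1-\alpha$ every minimizer of (7) satisfies*
$$cM^{-\gamma}\le\|\hat K_M-\bar K\|\le CM^{-\gamma},\qquad
\gamma=\begin{cases}\dfrac{k}{4k-1},&k\ge1,\\[2mm] 1/3,&k=0,\ Z_M\in\mathcal F,\\ 1/2,&k=0,\ Z_M\notin\mathcal F.\end{cases}$$
*When $k=0$, we have $\mathbb P(Z_M\in\mathcal F)\to\mathbb P(\mathbf Z\in\mathcal F)$. Consequently, the error is $\mathcal O_p(M^{-1/2})$ if and only if $k=0$ and $\mathcal F$ is Lebesgue null.*

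*If $\bar Q^{1/2}(zI-A)^{-1}B$ is left invertible, and in particular if $m=1$, this condition is just the absence of invariant zeros on the unit circle. It always holds when $\bar Q\succ0$.*

*Proof.* Choose $a$ with $\mathbb P(\mathbf Z\in\mathcal Z_a)>1-\alpha/2$. The sets $\mathcal Z_a$ and $\mathcal F$ have null boundaries. By Lemma 3.2 and the portmanteau theorem, the probabilities that $\sqrt MZ_M$ lies in them converge to those for $\mathbf Z$. Also, $S_M\to S$ in probability.

Lemma 3.3 therefore applies with probability at least $1-\alpha$ for large $M$. Substituting $\nu=2k$, $2$ and $1$ gives the three exponents. The characterization of the rate $M^{-1/2}$ follows because $\mathbf Z$ has a positive density.

Under left invertibility $\mathcal R=\{0\}$, so $\mathcal F=\emptyset$ when $k=0$. If $m=1$, the transfer function is a nonzero column and hence left invertible. If $\bar Q\succ0$, then $\mathcal V=\{0\}$. ∎

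The loss of accuracy comes from the block $\Pi Z_M\Pi$. It rewards changes of $P$ that leave the gain fixed, and the gain then moves to keep these changes feasible. The correction (8) removes exactly this block.

To state its effect, let $\bar R=R_{\bar P}$, and define the linear maps and the closed convex cone
$$G(Z)=\tfrac12B^\dagger Z(I+\Pi)F^{-T},\qquad \Lambda(Y)=-\bar R^{-1}B^T\mathcal L^{-1}(Y)F,$$
$$\mathcal T=\operatorname{cl}\{t\Lambda(Q-\bar Q):\ t\ge0,\ Q\succeq0\}.$$

**Theorem 3.5 (The corrected estimator).** *Let Assumptions 2.1 and 2.2 hold, and choose any measurable minimizer of (8).*

*(a) Suppose that $S_M\succ0$, and let $\theta=2\|B^\dagger\|_2\|F^{-1}\|_2\|Z_M\|_2/\lambda_{\min}(S_M)$. If $\theta\|F^{-1}B\|_2\le1/2$, then*
$$\|\tilde K_M-\bar K\|\le\theta\sqrt{2\operatorname{tr}\bar R}.$$

*(b) $\mathbb E\|\tilde K_M-\bar K\|^2\le C/M$ for all $M$.*

*(c) $\sqrt M(\tilde K_M-\bar K)$ converges in distribution to the projection of $G(\mathbf Z)S^{-1}$ onto $\mathcal T$, in the inner product $\operatorname{tr}(K_1^T\bar RK_2S)$. The limit is centred Gaussian if $\mathcal K=\{0\}$.*

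*Proof.* (a) Since $\Pi F=\Pi A$, the correction replaces $Z_M$ in (10) by
$$Z_M-\Pi Z_M\Pi=BH+H^TB^T,\qquad H=\tfrac12B^\dagger Z_M(I+\Pi).$$
By (9), the corrected objective, relative to its value at $(\bar Q,\bar P)$, is
$$\tilde J_M=\langle W,S_M\rangle-2\langle G(Z_M),R_P\Delta\rangle. \tag{12}$$
At a minimizer $\tilde J_M\le0$. Put $w=\operatorname{tr}W$ and $\varrho=\operatorname{tr}R_P$. Since $\|R_P^{1/2}\Delta\|^2\le w$, we get
$$\lambda_{\min}(S_M)\,w\le2\|G(Z_M)\|_2\sqrt{\varrho w},$$
and so $w\le\theta^2\varrho$. Moreover, $R_P=\bar R-R_P\Delta F^{-1}B$ by (9). Thus
$$\varrho\le\operatorname{tr}\bar R+\sqrt{\varrho w}\,\|F^{-1}B\|_2\le\operatorname{tr}\bar R+\varrho/2 .$$
It follows that
$$\|\Delta\|^2\le w\le2\theta^2\operatorname{tr}\bar R. \tag{13}$$

(b) By Lemma 3.2 and Chebyshev's inequality, $S_M\succeq S/2$ and the condition in (a) hold outside an event of probability $\mathcal O(1/M)$. Where they hold, $\|\Delta\|^2\le C\|Z_M\|^2$. On the exceptional event, $\Delta$ is bounded by compactness.

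(c) The argument follows the tangent-cone approach of Geyer (1994). By Skorokhod representation, it suffices to treat deterministic sequences $(S_M,\sqrt MZ_M)\to(S,Z)$, with arbitrary minimizers. Put
$$q(K)=\operatorname{tr}(K^T\bar RKS)-2\langle G(Z),\bar RK\rangle .$$
By (13), $W=\mathcal O(1/M)$ and $\sqrt M\Delta$ is bounded, so $R_P\to\bar R$. By (9),
$$\bar R^{-1}R_P\Delta=\Lambda(Q-\bar Q)-\Lambda(W).$$
Hence every limit point $K_\infty$ of $\sqrt M\Delta$ lies in $\mathcal T$. Along the corresponding subsequence, (9) and (12) give $\liminf M\tilde J_M\ge q(K_\infty)$.

Conversely, fix $t\ge0$ and $Q'\succeq0$. The test pair for $tM^{-1/2}\mathcal L^{-1}(Q'-\bar Q)$ is feasible for large $M$, and its value of $M\tilde J_M$ tends to $q(t\Lambda(Q'-\bar Q))$. Thus $K_\infty$ minimizes $q$ over $\mathcal T$. The unique minimizer is the stated projection.

If $\mathcal K=\{0\}$, Lemma 2.3(c) gives $Q^\circ\succ0$ with $\Lambda(Q^\circ-\bar Q)=0$. Then $\mathcal T=\operatorname{im}\Lambda$, and the projection is linear. ∎

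The order $M^{-1/2}$ is optimal by Le Cam's two-point argument (Tsybakov, 2009, Ch. 2). Take Gaussian data with $\Sigma_v\succ0$. The gain of $(1+s)\bar Q$ is smooth in $s$, with derivative $\Lambda(\bar Q)$ at $s=0$, which is nonzero by (2). For $s=0$ and $s=M^{-1/2}$, the two sample laws have bounded Kullback–Leibler divergence, while the gains differ by at least $cM^{-1/2}$. No estimator can therefore have error $o_p(M^{-1/2})$ under both.

## 4. Analytical examples

Throughout this section, the noise is arbitrary subject to Assumption 2.2.

**Example 4.1 (Rehabilitation crank).** Zhang and Ringh (2024a) simulate a damped crank with $\bar Q=I$ and report the empirical exponent $0.49$. Theorem 3.4 shows that the exact exponent is $1/2$.

Now remove the damping and penalize only the angle. With sampling period $\tau$,
$$A=\begin{bmatrix}1&\tau\\0&1\end{bmatrix},\qquad B=3\begin{bmatrix}\tau^2/2\\\tau\end{bmatrix},\qquad\bar Q=\begin{bmatrix}1&0\\0&0\end{bmatrix}.$$
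Assumption 2.1 holds. Here $Ae_2+e_2\in\mathcal B$ and $e_2\notin\mathcal B$. So $\mathcal V=\mathcal W=\operatorname{span}(e_2)$, the zero is $-1$, and $k=1$. The original estimator has exact rate $M^{-1/3}$, although the cost is identifiable by Corollary 2.5. An accuracy $\varepsilon$ thus requires of order $\varepsilon^{-3}$ trajectories with (7), while of order $\varepsilon^{-2}$ suffice with (8).

**Example 4.2 (The worst exponent).** Let $n>m$ and $j=n-m$. Take a minimal realization $(A,B,\bar C)$ of $(z+1)^j/(z-1)^{j+1}$, with $\bar Q=\bar C^T\bar C$. Append $m-1$ decoupled scalar integrators, each with its own input and unit cost. Then $k=n-m$, the largest possible value. The state matrix is unipotent and so has a real logarithm, as Zhang and Ringh (2024a) require. The worst exponent in these dimensions is therefore exactly
$$\frac{n-m}{4(n-m)-1},$$
which decreases to $1/4$ as $n-m$ grows.

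**Example 4.3 (Two rates in one system).** Let $A$ be the companion matrix of $(z-1)^6$, with $(Ax)_i=x_{i+1}$ for $i\le5$. Let $B=[e_3\ \ e_6]$ and $\bar Q=\operatorname{diag}(I_3,0)$. Feedback turns the system into two shifts of length three. Hence $\mathcal V=\mathcal R=\ker\bar Q$ and $k=0$.

The space $\mathcal L(\mathcal X)$ consists of the symmetric matrices whose $3\times3$ blocks have zero sum along every diagonal. So $[\bar Q]$ consists of the matrices $\operatorname{diag}(Q_1,0)$ with
$$Q_1=(q_{ij})\succeq0,\qquad\operatorname{tr}Q_1=3,\qquad q_{12}+q_{23}=0,\qquad q_{13}=0 .$$
The rank-one solutions are $Q_1=3e_ie_i^T$.

If $\operatorname{rank}Q_1\ge2$, take independent $a,b\in\operatorname{im}Q_1$, and let $Y\neq0$ be $ab^T-ba^T$ with its columns in reverse order. Its diagonal sums vanish. The choice $\mathcal L(X)=\left[\begin{smallmatrix}0&Y\\Y^T&0\end{smallmatrix}\right]$ shows that the cost is flexible.

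If $Q_1=3e_1e_1^T$, suppose that the quadratic form $\mathcal L(X)$ vanishes on the kernel of the cost. Its lower right block is then zero. Its upper right block is supported on the first row, and so is zero by the diagonal sums. By Lemma 2.4, $X\in\mathcal N$, and the cost is rigid.

Since $\mathcal L$ is invertible, the matrices $Z$ correspond bijectively to linear functionals of the cost. Functionals near $-q_{12}$ are minimized where $q_{12}>0$, hence at flexible costs. Functionals near $-q_{11}$ are minimized only at $3e_1e_1^T$, because the constraints imply $\|Q_1-3e_1e_1^T\|\le C(3-q_{11})$.

Thus $p=\mathbb P(\mathbf Z\in\mathcal F)$ lies strictly between $0$ and $1$. The error has order $M^{-1/3}$ with limiting probability $p$, and order $M^{-1/2}$ with limiting probability $1-p$.

## 5. Conclusions

We have determined the exact convergence rate of the convex IOC estimator for averaged cost per stage linear quadratic regulators. The rate is governed by the zero structure of the system and the cost, and can be arbitrarily close to $M^{-1/4}$. Removing one computable noise term restores the optimal rate on every instance.

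Several questions remain. We have not found the limit law of the original estimator. For systems that are not left invertible, a simple test for whether $\mathcal F$ is null would be useful. It is also natural to ask what changes when the noise covariances are unknown, or when a single long trajectory is observed.
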